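# The Value of Mismatch: A Square-Root Law for Zeroth-Order Reinforcement Learning

Claude

*Autonomous unpublished manuscript*

## Abstract

Zeroth-order (ZO) post-training can score perturbed parameters on stored responses (*matched data*) or generate a new response from each perturbed policy (*mismatched data*). Chen et al. [1] compare upper bounds for these regimes and identify mismatch as the obstacle to ZO reinforcement learning. We determine the optimal cost of mismatch for autoregressive log-linear policies and find that, in high dimension, the order is reversed. Let $d$ be the number of parameters, and let $r$ be the effective rank of a response's Fisher information. For $e^{-r^{1/4}}\le\epsilon\le10^{-6}r/d$, estimating the policy gradient to accuracy $\epsilon$ from rewards of independent rollouts takes
$$\Theta\big(d\sqrt r\,\epsilon^{-2}\log^2(1/\epsilon)\big)$$
evaluations. Every matched-data method with $b$-bit loss values needs $\Omega(dr/(b\epsilon^2))$, whichever surrogate it uses. At full rank and fixed precision, this is $d^{3/2}$ against $d^2$, and no combination of the regimes improves the exponent $3/2$. The same bounds hold for optimization with sufficiently strong weight decay.

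## 1 Introduction

Zeroth-order optimization fine-tunes a language model with about the memory needed for inference [2]. This makes it attractive for reinforcement learning (RL) with verifiable rewards. In RL, however, perturbing the parameters also changes the data.

Chen et al. [1] study this effect. At perturbation scale $\mu$, they bound the oracle noise of on-policy finite differences by $O(d/\mu^2)$. For BOLT, a weighted likelihood objective on fixed data, their bound is $O(d\sigma^2)$ as $\mu\to0$, where $\sigma^2$ is the per-example gradient variance. They conclude that the data should be matched. Both results are upper bounds for one estimator, which leaves a question: *what does mismatch cost the best possible method, and does matching save that cost?*

Our starting point is that a policy's own randomness hides large perturbations. Normalize the Fisher information of a response to have operator norm at most $1$ and trace at most $r$. A Gaussian perturbation of scale $\mu$ shifts the squared length of the score by roughly $\mu^2r$, while that quantity already fluctuates by $\sqrt r$. This suggests that $\mu$ can be as large as $r^{-1/4}$. The amplification $1/\mu^2$ is then only $\sqrt r$, whereas $\sigma^2$ can be of order $r$.

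We prove this prediction and show that it cannot be improved. Our contributions are:

1. **A square-root bound on smoothing bias.** Each application of the Laplacian to the policy gradient costs a factor of order $\sqrt r$, even when token features depend arbitrarily on the prefix (Lem. 2). This yields a one-rollout estimator with exponentially small bias (Prop. 1).

2. **The exact cost of mismatch.** We construct a policy whose last token detects the size of a perturbation. It gives a lower bound for all adaptive reward-only methods that matches the estimator, including the logarithms (Prop. 2).

3. **A reversed separation.** A lower bound for arbitrary fixed-data surrogates (Prop. 3) shows that matching is polynomially more expensive. This holds for gradient estimation (Thm. 1) and for regularized optimization (Thm. 2).

Related work and the sources of our techniques are discussed in App. A.

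## 2 Preliminaries

This section defines the policies and the two ways of evaluating them. We write $|\cdot|$ for the Euclidean norm, $\|\cdot\|_p$ for the $L^p$ norm, and $\Delta$ for the Laplacian. Throughout, $u\sim\mathcal N(0,I_d)$. The constants $c,C$ and those in asymptotic notation are absolute.

### 2.1 Autoregressive Log-Linear Policies

A trajectory $\tau\sim P_\theta$ consists of a prompt, drawn from a fixed distribution, and tokens $a_1,\dots,a_T$ from a finite vocabulary. The history $h_t$ contains the prompt and the earlier tokens. The policy is
$$\pi_\theta(a\mid h_t)\propto\pi_0(a\mid h_t)\exp\langle\theta,\phi(h_t,a)\rangle,\qquad\theta\in\mathbb R^d.$$
The base policy and the features are arbitrary functions of the history. This covers last-layer fine-tuning and models with linearized logits.

A verifier returns $R\in\{-1,1\}$, with a law that depends only on $\tau$. The objective is $J(\theta)=\mathbb E_{P_\theta}R$.

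**Assumption 1 (Normalization and effective rank).** For all $h,a,a'$, we have $|\phi(h,a)-\phi(h,a')|\le1$. For every $\theta$ and $\tau$, the matrix
$$\Sigma_\theta(\tau)=\sum_{t=1}^T\operatorname{Cov}_{a\sim\pi_\theta(\cdot\mid h_t)}\phi(h_t,a)$$
satisfies $\Sigma_\theta(\tau)\preceq I$ and $\operatorname{tr}\Sigma_\theta(\tau)\le r$, where $r$ is a positive integer.

Since $\Sigma_\theta(\tau)=-\nabla^2\log P_\theta(\tau)$, the operator bound is the individual smoothness assumption of [1] for the unweighted log-likelihood. Bounded features satisfy Assumption 1 after rescaling, and one can always take $r\le d$.

### 2.2 Mismatched Evaluations

A *reward evaluation* chooses any $\theta\in\mathbb R^d$ and observes only the reward of a fresh rollout from $P_\theta$. This is the on-policy oracle of [1], charged per rollout.

### 2.3 Matched Evaluations

A *$(b,D)$-method* may generate and store, for free, independent rollouts from any policies satisfying $\mathrm{KL}(P_\theta\|P_0)\le D$. An *evaluation* chooses a stored pair $(\tau,R)$ and any function with at most $2^b$ values, where $b\ge1$. It observes the value of that function on the pair. Rollouts can be reused without limit.

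The case $D=0$ is the matched-data regime. It includes weighted likelihoods, importance-weighted rewards and clipped surrogates, evaluated at arbitrary parameters with $b$-bit outputs. A minibatch costs one evaluation per example. Finite $D$ allows data refreshes within a trust region, and $D=\infty$ contains both regimes.

In both models, methods may be adaptive and randomized and may know the policy. A method *estimates the gradient to accuracy $\epsilon$* if $\mathbb E|\hat g-\nabla J(0)|^2\le\epsilon^2$ on every instance satisfying Assumption 1. Let $n_{\rm mis}$ and $n_{b,D}$ be the smallest evaluation budgets that suffice in the two models.

## 3 Optimal Rates in the Matched and Mismatched Data Regimes

We first control smoothing bias (Section 3.1). We then treat the mismatched regime (Section 3.2) and the matched regime (Section 3.3). The bounds are combined in Section 3.4 and carried over to optimization in Section 3.5.

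### 3.1 A Square-Root Bound on Smoothing Bias

Let $S=\nabla\log P_\theta(\tau)$ and $\Sigma=\Sigma_\theta(\tau)$, with $\tau\sim P_\theta$. The usual likelihood-ratio identities [3] give
$$\nabla J=\mathbb E[RS],\qquad\nabla^2J=\mathbb E[R(SS^\top-\Sigma)],\qquad\mathbb E[SS^\top]=\mathbb E\Sigma\preceq I.\tag{1}$$
Hence $|\nabla J|\le1$ and $J$ is $2$-smooth. Lemma 1 (proof in App. B.1) controls the length of the score.

**Lemma 1 (Thin shell).** Under Assumption 1, for every $p\ge2$,
$$\big\||S|\big\|_p\le C(\sqrt r+p),\qquad\big\||S|^2-\operatorname{tr}\Sigma\big\|_p\le Cp(\sqrt r+p).$$

By (1), this gives $|\Delta J|\le C\sqrt r$, whereas smoothness alone gives $2d$. Lemma 2 (proof in App. B.2) shows that the cancellation persists at higher orders.

**Lemma 2 (Iterated Laplacians).** There is an absolute constant $C_0$ such that, under Assumption 1, for every $\theta$ and every integer $1\le k\le r^{1/4}$,
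$$\frac{|\Delta^k\nabla J(\theta)|}{2^kk!}\le(C_0\sqrt r)^k.$$

**Remark.** The left side is the norm of the coefficient of $\mu^{2k}$ in $\mathbb E\nabla J(\theta+\mu u)$. Thus the smoothed gradient varies on the scale $\mu\asymp r^{-1/4}$. The bound does not depend on the horizon or the vocabulary.

### 3.2 On-Policy RL: The Mismatched-Data Regime

#### 3.2.1 An Estimator with Large Perturbations

Given $0<\epsilon\le1/2$, set
$$k=\lceil\log_2(2/\epsilon)\rceil,\qquad N=2k-1,\qquad\mu_0^{-2}=4C_0\max\{\sqrt r,k^2\}.$$
For $j=1,\dots,2N$, let
$$t_j=\frac{(2j-1)\pi}{2N},\qquad p_j=\frac1{4N^2\sin^2(t_j/2)}.$$
These are the nodes and normalized weights of Riesz's interpolation formula [4], and $\sum_jp_j=1$.

Draw $j$ with probability $p_j$ and draw $u$ independently. Observe one reward $R$ at $\theta+\mu_0\sin(t_j)u$, and return
$$\hat g=(-1)^{j+1}\frac N{\mu_0}Ru.\tag{2}$$
Proposition 1 (proof in App. B.3) bounds its error.

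**Proposition 1 (Upper bound).** Under Assumption 1, at every $\theta$,
$$|\mathbb E\hat g-\nabla J(\theta)|\le\epsilon/2,\qquad\mathbb E|\hat g|^2\le Cd(\sqrt r+k^2)k^2.$$
Averaging $O(d(\sqrt r+k^2)k^2/\epsilon^2)$ independent copies therefore gives mean squared error at most $\epsilon^2$.

#### 3.2.2 Limits of Variance Reduction

A method could try larger perturbations, other direction laws or adaptive queries. Proposition 2 (proof in App. B.5) shows that none of these helps. Our lower bounds concern the range
$$r\le d,\qquad e^{-r^{1/4}}\le\epsilon\le10^{-6}\,r/d.\tag{3}$$
For $r=d$, it extends from a small constant accuracy to accuracies below every inverse power of $d$.

**Proposition 2 (Lower bound for reward evaluations).** In the range (3),
$$n_{\rm mis}\ge c\,d\sqrt r\,\epsilon^{-2}\log^2(1/\epsilon).$$
This holds for a single known policy with binary tokens and horizon $2r+1$.

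**Remark.** The feature of the last token points along the score of an earlier part of the response. Its logit therefore measures the size of the perturbation. The verifier uses this token to suppress the reward signal when the perturbation is large.

### 3.3 Fixed-Data Surrogates: The Matched-Data Regime

The loss $-(1+R)\log P_\theta(\tau)$, with $\tau\sim P_0$, has expected gradient $-\nabla J(0)$ at the origin. Its gradient variance is $O(r)$. The analysis of [1] thus gives $O(dr/\epsilon^2)$ matched evaluations in exact arithmetic. Proposition 3 (proof in App. B.6) shows that no $b$-bit surrogate improves on this count by more than a factor $O(b)$.

**Proposition 3 (Lower bound for stored rollouts).** In the range (3), for all $b\ge1$ and $D\in[0,\infty]$,
$$n_{b,D}\ge\frac{c\,dr}{\epsilon^2\big(b+\min\{D,\sqrt d\}\big)}.$$

**Remark.** A precision limit is necessary in this model, since one exact real number can encode a whole response. The estimator (2) reads just one bit per rollout.

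### 3.4 The Reversed Separation Theorem

Propositions 1–3 together give our main result.

**Theorem 1 (Square-root law).** Under Assumption 1, in the range (3), the following hold.

*(i) Mismatched data.*
$$n_{\rm mis}=\Theta\!\left(\frac{d\sqrt r\,\log^2(1/\epsilon)}{\epsilon^2}\right).$$

*(ii) Matched data.*
$$n_{b,0}=\Omega\!\left(\frac{dr}{b\epsilon^2}\right),\qquad\text{and hence}\qquad\frac{n_{b,0}}{n_{\rm mis}}\ge\frac{c\sqrt r}{b\log^2(1/\epsilon)}.$$

*(iii) Both regimes together.* If $r=d$ and $b\le\sqrt d$, then $n_{b,\infty}=\Omega(d^{3/2}/\epsilon^2)$.

**Remark.** Distribution shift is necessary for the rate in (i). By Prop. 3, any method attaining it must have $b+D=\Omega(\sqrt r/\log^2(1/\epsilon))$. At fixed precision and accuracy, it must sample from policies whose divergence from the reference grows like $\sqrt r$. The inequalities of [1] remain valid, but they do not determine which regime is cheaper.

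### 3.5 Convergence to Approximate Stationarity

Consider the on-policy objective with weight decay,
$$F(\theta)=J(\theta)-\frac\lambda2|\theta|^2,\qquad\lambda\ge4.$$
It is strongly concave by (1). Theorem 2 (proof in App. B.7) concerns this objective itself, with no smoothing.

**Theorem 2 (Regularized optimization).** For every $\lambda\ge4$, all conclusions of Theorem 1 hold for the task of returning $\hat\theta$ with $\mathbb E|\nabla F(\hat\theta)|^2\le\epsilon^2$.

**Remark.** For general strongly convex functions of any fixed smoothness order above two, independent noisy evaluations have minimax dimension dependence $d^2$ [5, 6]. For the policy objectives here, the dependence is at most $d^{3/2}$.

## 4 Conclusions and Limitations

For log-linear policies in the range (3), the optimal mismatched cost is $d\sqrt r\,\epsilon^{-2}\log^2(1/\epsilon)$ up to constants. Matching removes the factor $1/\mu^2$ but pays the full score variance $r$. In high dimension, this is the larger cost.

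**Limitations and Future Work.** The results are theoretical and count evaluations, not running time. They assume logits linear in the trained parameters, so they do not predict the outcome of the attention-layer LoRA experiments in [1]. The hard instances use randomized verifiers, and the constants are not optimized. Nonlinear logits, rollouts coupled through shared seeds, and sharp rates outside (3) are not covered.

## A Related Work

**Noisy zeroth-order optimization.** The classical bounds of Shamir [7] and Duchi et al. [8] favor paired evaluations over independent ones. Polyak and Tsybakov [9] use signed kernels over random radii to cancel smoothing bias, an idea that (2) follows. For smoothness order $\beta>2$, the strongly convex minimax error after $n\ge d^2$ evaluations is now known to be of order $(d^2/n)^{(\beta-1)/\beta}$ [5, 6, 10]. Gradient estimation for general functions is studied in [11]. Trigonometric differentiation formulas also underlie quantum parameter-shift rules [12]. The new ingredient in our upper bound is Lemma 2, which makes such a formula accurate at scale $r^{-1/4}$.

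**Mismatched-data regime: On-policy RL.** The closest work is [1], which formulates the comparison studied here. Vemula et al. [13] compare upper bounds for exploration in parameter space and in action space. Paczolay et al. [14] prove lower bounds for first-order policy-gradient oracles. Our detector is inspired by the energy test behind the square-root law of covert communication [15]. It also has to defeat signed combinations of queries, and doing so produces the sharp logarithmic factor.

**Matched-data regime: Fixed-data optimization.** We view loss evaluations as messages sent by stored examples. The proof of Prop. 3 adapts the Fisher-information method of Barnes, Han and Özgür [16] for communication-constrained estimation. The factor $1/b$ comes from their argument. We add adaptively chosen sampling policies and a verifier that caps their benefit at $\sqrt d$.

## B Proofs

### B.1 Proof of Lemma 1

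Absorb $\theta$ into the base policy, so that $\theta=0$. Subtract from each feature its conditional mean. This leaves the policy unchanged and gives $|\phi|\le1$.

Write $\mathbb E_t$ for the average over the next token given $h_t$. Put $\phi_t=\phi(h_t,a_t)$, $\Sigma_t=\mathbb E_t[\phi\phi^\top]$ and $S_t=\sum_{s\le t}\phi_s$. Then $S_t$ is a martingale ending at $S$.

We use two published inequalities. For real martingale differences $\delta_t$ and $p\ge2$, [17, Thm. 4.1] gives
$$\Big\|\sum_t\delta_t\Big\|_p\le C\sqrt p\,\Big\|\sum_t\mathbb E_t\delta_t^2\Big\|_{p/2}^{1/2}+Cp\,\big\|\max_t|\delta_t|\big\|_p.$$
For nonnegative random variables $Y_t$ and $q\ge1$, the dual Doob inequality [18] gives
$$\Big\|\sum_t\mathbb E[Y_t\mid h_t]\Big\|_q\le q\Big\|\sum_tY_t\Big\|_q.$$

Let $\sigma=\||S|\|_p$ and $M=|S|^2-\operatorname{tr}\Sigma$. Then $M=\sum_t\delta_t$, where
$$\delta_t=2\langle S_{t-1},\phi_t\rangle+|\phi_t|^2-\operatorname{tr}\Sigma_t,\qquad\mathbb E_t\delta_t^2\le8S_{t-1}^\top\Sigma_tS_{t-1}+2\operatorname{tr}\Sigma_t.$$
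Jensen's inequality gives $S_{t-1}^\top\Sigma_tS_{t-1}\le\mathbb E[S^\top\Sigma_tS\mid h_t]$. Also $\sum_tS^\top\Sigma_tS\le|S|^2$. Hence
$$\Big\|\sum_t\mathbb E_t\delta_t^2\Big\|_{p/2}\le4p\sigma^2+2r.$$
Doob's maximal inequality gives $\|\max_t|\delta_t|\|_p\le4\sigma+1$. It follows that $\|M\|_p\le Cp(\sigma+\sqrt r)$.

Finally, $\sigma^2\le r+\|M\|_p$. Solving this quadratic inequality gives $\sigma\le C(\sqrt r+p)$, and both claims follow. ∎

### B.2 Proof of Lemma 2

Keep the notation of App. B.1 and fix a unit vector $\omega$. Take $\tau\sim P_0$ and $u$ independent. For a function $f$ of the feature, write
$$\nu(f)=\sum_t\mathbb E_tf(\phi(h_t,\cdot)).$$
Thus $\nu(\phi\phi^\top)=\Sigma$. The likelihood ratio of $P_w$ to $P_0$ is
$$L(w)=e^{\langle w,S\rangle-A(w)},\qquad A(w)=\sum_t\log\mathbb E_te^{\langle w,\phi\rangle}.$$

**Step 1: Gaussian translation.** Fix $\tau$. For real $\mu$, completing the square gives $\mathbb E_u[(\partial_\omega L)(\mu u)]=\mathbb E_u\Phi(\mu)$, where
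$$\Phi(\mu)=\big(\langle\omega,S\rangle-\partial_\omega A(w)\big)\exp\!\Big(\frac{\mu^2|S|^2}2-A(w)\Big),\qquad w=\mu u+\mu^2S.$$
On $\mathbb R^d$, $A$ is nonnegative and each of its derivatives of positive order is bounded. We may therefore differentiate under $\mathbb E_u$.

The Taylor coefficient of $\mu^{2k}$ in $\mathbb E_uf(\mu u)$ is $\Delta^kf(0)/(2^kk!)$. Since $J(w)=\mathbb E[RL(w)]$,
$$\frac{|\Delta^k\partial_\omega J(0)|}{2^kk!}\le\mathbb E_{\tau,u}\big|[\mu^{2k}]\Phi\big|,\tag{4}$$
where $[\mu^{2k}]$ denotes the Taylor coefficient at zero.

Put $q=4k$ and $e_q(z)=\sum_{i=0}^qz^i/i!$. The coefficient in (4) involves derivatives of $A$ of order at most $2k+1\le q$. It is unchanged if we replace the exponential in the definition of $A$ by $e_q$. We make this replacement from now on.

**Step 2: A random radius.** Let $Q_m=\nu(\langle u,\phi\rangle^m)$, and define
$$X_2=\big||S|^2-Q_2\big|,\qquad X_3=|u^\top\Sigma S|+|Q_3|,\qquad X_4=|S|^2+Q_4,$$
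$$\rho^{-2}=1+X_2/k+(X_3/k)^{2/3}+8X_4^{1/2}+64Q_q^{2/q}.$$
We claim that
$$\|\rho^{-2}\|_{2k}\le C\sqrt r.\tag{5}$$

Cauchy–Schwarz and $\Sigma\preceq I$ give $|\nu(f\phi)|^2\le\nu(f^2)$ for real $f$. For $m=2,3,4$, the Gaussian Poincaré inequality therefore gives
$$\operatorname{Var}_uQ_m\le\mathbb E_u|\nabla_uQ_m|^2\le m^2\,\mathbb E_u\nu(\langle u,\phi\rangle^{2m-2})\le Cr.$$
By Gaussian hypercontractivity, a polynomial $Q$ of degree $m$ satisfies $\|Q\|_p\le(p-1)^{m/2}\|Q\|_2$ for $p\ge2$. Hence
$$\|Q_m-\mathbb E_uQ_m\|_{2k}\le Ck^{m/2}\sqrt r.$$
The means are $\mathbb E_uQ_2=\operatorname{tr}\Sigma$, $\mathbb E_uQ_3=0$ and $\mathbb E_uQ_4\le3r$. Given $\tau$, the variable $u^\top\Sigma S$ is centered Gaussian with variance at most $|S|^2$. Lemma 1 and $k^4\le r$ now give
$$\|X_2\|_{2k}\le Ck\sqrt r,\qquad\|X_3/k\|_{2k}\le C\sqrt{kr}\le Cr^{3/4},\qquad\|X_4^{1/2}\|_{2k}\le C\sqrt r.$$
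Also $\mathbb EQ_q\le q^{q/2}r$, so
$$\|Q_q^{2/q}\|_{2k}\le4k\,r^{1/(2k)}\le4\sqrt r.$$
The last inequality is immediate for $k=1$ and follows from $k\le r^{1/4}$ for $k\ge2$. This proves (5).

**Step 3: The exponent.** Let $\mu$ be complex with $|\mu|\le\rho$. Put
$$z_1=\mu\langle u,\phi\rangle,\qquad z_2=\mu^2\langle S,\phi\rangle,\qquad z=z_1+z_2.$$
The definition of $\rho$ gives
$$\nu(|z_1|^q)\le8^{-q},\qquad\nu(|z_1|^4)\le1,\qquad|z_2|\le1/8,\qquad\nu(|z_2|^2)\le1/64.$$
Consequently $\nu(|z|^q)\le4^{-q}$ and $\nu(|z|^4)\le C$. In particular, $\mathbb E_t|z|^i\le4^{-i}$ for $1\le i\le q$.

Let $Z_t=\mathbb E_te_q(z)$. Since $\mathbb E_tz=0$, we have $|Z_t-1|<1/2$. Thus $\Phi$ is holomorphic on a neighborhood of the disc. Bounding intermediate powers of $|z|$ by the extreme ones gives
$$|Z_t-1|^2\le C\,\mathbb E_t[|z|^4+|z|^q],$$
$$\log Z_t=\mathbb E_t[z^2/2+z^3/6]+O\big(\mathbb E_t[|z|^4+|z|^q]\big).$$
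Moreover, $|z^3-z_1^3|\le C(|z_1|^2|z_2|+|z_2|^3)\le C(|z_1|^4+|z_2|^2)$. Summing over $t$ yields
$$\frac{\mu^2|S|^2}2-A(w)=\frac{\mu^2}2\big(|S|^2-Q_2\big)-\mu^3\Big(u^\top\Sigma S+\frac{Q_3}6\Big)+O(1).$$
By the definition of $\rho$, the right side is $O(k)$.

**Step 4: The prefactor.** Put $\xi=\langle\omega,\phi\rangle$. Then $\mathbb E_t\xi=0$, $|\xi|\le1$ and $\nu(\xi^2)\le1$. We have
$$|\xi||z|^2\le\xi^2+|z|^4,\qquad|\xi||z|^{q-1}\le\xi^2+|z|^q,$$
$$|\mathbb E_t[\xi z]|\,|Z_t-1|\le\mathbb E_t\xi^2+|Z_t-1|^2.$$
These inequalities give
$$\frac{\mathbb E_t[\xi e_{q-1}(z)]}{Z_t}=\mathbb E_t[\xi z]+O\big(\mathbb E_t[\xi^2+|z|^4+|z|^q]\big).$$
Summing over $t$ gives $\partial_\omega A(w)=\omega^\top\Sigma w+O(1)=\mu\,\omega^\top\Sigma u+O(1)$.

**Step 5: Combine.** Since $\rho\le1$, Cauchy's estimate gives
$$\big|[\mu^{2k}]\Phi\big|\le e^{Ck}\rho^{-2k}\big(1+|\langle\omega,S\rangle|+|\omega^\top\Sigma u|\big).$$
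The last factor has $L^2$ norm at most $3$. By Cauchy–Schwarz and (5), the right side of (4) is at most $(C_0\sqrt r)^k$. Taking the supremum over $\omega$ completes the proof. ∎

### B.3 Proof of Proposition 1

Assumption 1 remains true when $r$ increases, so replace $r$ by $\max\{r,k^4\}$.

Let $g(s)=\mathbb E\nabla J(\theta+\sqrt s\,u)$. Every derivative of $J$ is bounded, and the heat equation gives
$$g^{(k)}(s)=2^{-k}\,\mathbb E\,\Delta^k\nabla J(\theta+\sqrt s\,u).$$
By Lemma 2, on $[0,\mu_0^2]$ the function $g$ is within $4^{-k}$ of its Taylor polynomial of degree $k-1$.

Gaussian integration by parts gives
$$G(\mu):=\mathbb E[uJ(\theta+\mu u)]=\mu g(\mu^2).$$
Hence there is a vector polynomial $\Psi$ of degree at most $N$ with $\Psi'(0)=\nabla J(\theta)$ and $|G-\Psi|\le\mu_04^{-k}$ on $[-\mu_0,\mu_0]$.

Riesz's formula [4] states that every trigonometric polynomial $f$ of degree at most $N$ satisfies
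$$f'(0)=N\sum_{j=1}^{2N}(-1)^{j+1}p_jf(t_j).$$
Taking $f(t)=\sin Nt$ confirms that $\sum_jp_j=1$. Taking $f(t)=\Psi(\mu_0\sin t)$ gives
$$|\mathbb E\hat g-\nabla J(\theta)|\le N4^{-k}\le2^{-k}\le\epsilon/2.$$
Finally, $\mathbb E|\hat g|^2=dN^2/\mu_0^2$. ∎

### B.4 A Common Reduction for the Lower Bounds

Both lower bounds fix a policy and vary the verifier with $v\in[-1,1]^m$. Call the family *admissible* if
$$|\mathbb E_v[R\mid\tau]|\le1/10,\qquad\nabla J_v(0)=10\epsilon\,v/\sqrt m,\tag{6}$$
where $v$ is padded with zeros when $m<d$.

Fix a method's internal randomness. Its transcript then takes finitely many values. In our families, each possible transcript has a positive probability that is polynomial in $v$. Let $I(v)$ be its Fisher information matrix.

The van Trees inequality, in the form of [16, Eqs. (5)–(7)], provides a fixed prior on $[-1,1]^m$ under which every estimator satisfies
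$$\mathbb E|\hat v-v|^2\ge\frac{m^2}{\sup_v\operatorname{tr}I(v)+\pi^2m}.$$
Suppose $\operatorname{tr}I(v)\le m$ for every $v$ and every fixing of the randomness. Since $1+\pi^2<11$, every estimate $\hat g$ computed by the method then satisfies
$$\sup_v\mathbb E_v|\hat g-\nabla J_v(0)|^2>9\epsilon^2.\tag{7}$$

The reward signal in both constructions uses the function
$$f_v(x)=\operatorname{Im}\prod_{j=1}^s\Big(1+\frac{iv_jx_j}{\sqrt s}\Big),\qquad v,x\in[-1,1]^s.$$
It is affine in each $x_j$. Every subproduct has modulus at most $\sqrt e<2$. Therefore
$$|f_v|\le2,\qquad f_v(0)=0,\qquad\nabla_xf_v(0)=\frac v{\sqrt s},\qquad|\nabla_vf_v(x)|\le\frac{2|x|}{\sqrt s}.\tag{8}$$

### B.5 Proof of Proposition 2

In this proof, put $k=\frac18\log(1/\epsilon)$. By (3), $1\le k\le r^{1/4}$.

**Step 1: A narrow mixture of logistic curves.** Define the entire function
$$\chi(z)=e^{-kz^2}\,\frac{\sin(k\sqrt z)}{k\sqrt z},\qquad\chi(0)=1.$$
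For real $\ell$, integrate $\chi(z)\coth(z-\ell)$ around the strip $|\operatorname{Im}z|\le\pi/2$. The only pole is at $\ell$, and the vertical sides vanish by Gaussian decay. Since $\coth(x\pm i\pi/2)=\tanh x$,
$$\chi(\ell)=\frac1\pi\int_{\mathbb R}\operatorname{Im}\chi(\beta+i\pi/2)\,\tanh(\ell-\beta)\,d\beta.$$
Equivalently, for $\beta\sim\mathcal N(0,1)$,
$$\chi(\ell)=\mathbb E[\psi(\beta)\tanh(\ell-\beta)],\qquad\psi(\beta)=\sqrt{2/\pi}\,e^{\beta^2/2}\operatorname{Im}\chi(\beta+i\pi/2).\tag{9}$$
Using $|\sin w/w|\le e^{|w|}$, $\sqrt x\le(1+x)/2$ and $k\ge1$, we obtain
$$|\psi(\beta)|\le\exp\Big[k\Big(-\frac{\beta^2}2+\frac{\pi^2}4+\frac{1+\pi/2+|\beta|}2\Big)\Big]\le e^{4k}=\epsilon^{-1/2}.$$

**Step 2: The policy.** Let $K=\lfloor d/r\rfloor$ and $m=Kr\ge d/2$. Divide the first $m$ coordinates into $K$ blocks of size $r$. The prompt consists of a uniform block $B$ and an independent $\beta\sim\mathcal N(0,1)$. Tokens take values $a=\pm1$.

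The policy first generates strings $x,x'\in\{-1,1\}^B$. In each string, token $j$ has a uniform base law and feature $ae_j/2$, where $e_j$ is the $j$th basis vector. Given the prompt, these tokens are independent with means $\eta_j=\tanh(\theta_j/2)$.

The last token $y$ has base law proportional to $e^{-\beta a}$ and feature $ax'/(2\sqrt r)$, supported on $B$. Its conditional mean is $\tanh(Z/\sqrt r-\beta)$, where $Z=\langle\theta_B,x'\rangle/2$.

Every feature set has diameter $1$. Also $\Sigma_\theta\preceq\frac34I$ and $\operatorname{tr}\Sigma_\theta\le(2r+1)/4\le r$. Thus Assumption 1 holds.

**Step 3: The verifier.** Set $\gamma=20\epsilon\sqrt K$ and
$$\mathbb E_v[R\mid\tau]=\gamma\,y\,\psi(\beta)f_{v_B}(x).$$
By (3), its absolute value is at most $40\sqrt{\epsilon K}\le1/10$. Independence and (9) give
$$J_v(\theta)=\frac\gamma K\sum_B\Gamma(\theta_B)f_{v_B}(\eta_B),\qquad\Gamma(\theta_B)=\mathbb E[\chi(Z/\sqrt r)\mid B].$$
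Since $\Gamma(0)=1$, (8) shows that the family is admissible.

**Step 4: Large perturbations lose the signal.** We claim that, for every $\theta_B$,
$$|\eta_B|\,|\Gamma(\theta_B)|\le4r^{1/4}/k.\tag{10}$$
Condition on $B$, assume $\eta_B\ne0$, and put $z_0=|\eta_B|^2/4$. A direct calculation gives
$$\mathbb Ee^{-Z}=\prod_{j\in B}\frac1{\cosh(\theta_j/2)}=\prod_{j\in B}\sqrt{1-\eta_j^2}\le e^{-2z_0}.$$
There are three cases.

- If $Z\ge z_0$, then $|\chi(Z/\sqrt r)|\le r^{1/4}/(k\sqrt{z_0})$.
- If $0\le Z<z_0$, then $|\chi(Z/\sqrt r)|\le1\le2e^{z_0-Z}$.
- If $Z<0$, then $k\le r^{1/4}$ gives $|\chi(Z/\sqrt r)|\le e^{\sqrt{|Z|}}\le2e^{z_0-Z}$.

Therefore
$$|\Gamma(\theta_B)|\le\frac{2r^{1/4}}{k|\eta_B|}+2e^{-|\eta_B|^2/4}.$$
This proves (10), because $te^{-t^2/4}\le1\le r^{1/4}/k$.

**Step 5: Information per evaluation.** By (8) and (10), uniformly in $\theta$ and $v$,
$$|\nabla_vJ_v(\theta)|^2\le\frac{\gamma^2}{K^2}\cdot K\cdot\frac4r\cdot\frac{16\sqrt r}{k^2}\le\frac{C\epsilon^2}{\sqrt r\,k^2}.$$
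One reward has Fisher information of trace $|\nabla_vJ_v|^2/(1-J_v^2)$, and $|J_v|\le1/10$. By the chain rule, $n$ adaptive evaluations satisfy
$$\operatorname{tr}I(v)\le\frac{Cn\epsilon^2}{\sqrt r\,k^2}.$$
For $n\le c\,d\sqrt r\,k^2/\epsilon^2$, this is at most $m$, and (7) applies. ∎

### B.6 Proof of Proposition 3

**Step 1: The instance.** Use a single prompt and put $\alpha=\frac12\sqrt{r/d}$. Generate three strings $x,x',x''\in\{-1,1\}^d$. In each string, token $j$ has a uniform base law and feature $a\alpha e_j$. All tokens are independent, with means $\eta_j=\tanh(\alpha\theta_j)$. Assumption 1 holds because $\Sigma_\theta\preceq3\alpha^2I$.

Let $W=\mathbf 1\{\langle x',x''\rangle\le0\}$ and $w_0=P_0(W=1)\ge1/2$. Define
$$\mathbb E_v[R\mid\tau]=\gamma Wf_v(x),\qquad\gamma=\frac{10\epsilon}{\alpha w_0}\le40\epsilon\sqrt{d/r}.$$
By (3) and (8), this family is admissible with $m=d$.

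Pinsker's inequality, applied to each token, gives $|\eta|^2\le\mathrm{KL}(P_\theta\|P_0)$. Hoeffding's inequality gives $P_\theta(W=1)\le e^{-|\eta|^4/(2d)}$. Every permitted sampling policy therefore satisfies
$$|\eta|^2P_\theta(W=1)\le\min\{D,\sqrt d\}.\tag{11}$$

**Step 2: Information in one event.** The score of a rollout with respect to $v$ is
$$s=\frac{R\gamma W\,\nabla_vf_v(x)}{1+R\gamma Wf_v(x)}.$$
For a unit vector $\omega$, put $\omega'_j=\omega_j/(1+v_j^2/d)$, so that $|\omega'|\le1$. The logarithmic derivative in direction $\omega$ of the product defining $f_v(x)$ is
$$i\langle\omega',x\rangle/\sqrt d+\langle\omega',v\rangle/d.$$
Hence
$$|\langle\omega,s\rangle|\le\frac{4\gamma}{\sqrt d}\big(1+|Y|+W|\eta|\big),\qquad Y=\langle\omega',x-\eta\rangle.$$

Hoeffding's lemma gives $\mathbb Ee^{t|Y|}\le2e^{t^2/2}$ for $t>0$. Let $E$ be an event of probability $p>0$. Jensen's inequality and optimization over $t$ give $\mathbb E[|Y|\mid E]\le\sqrt{2\log(2/p)}$. Taking the supremum over $\omega$ and squaring,
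$$|\mathbb E[s\mid E]|^2\le\frac{C\epsilon^2}r\Big(1+\log\frac1p+|\eta|^2\Pr(W=1\mid E)\Big).\tag{12}$$

**Step 3: Adaptive reuse.** Fix the internal randomness. We may generate each rollout when it is first evaluated, so at most $n$ rollouts are generated.

A transcript determines each rollout's sampling policy. It also determines the set $E_i$ of values of rollout $i$ that are consistent with the answers. Let $p_i$ be the probability of $E_i$ under that policy and verifier $v$.

The transcript has probability $\prod_ip_i$. Given the transcript, the rollouts are independent and conditioned on their respective sets $E_i$. Its score is therefore $\sum_i\bar s_i$, where $\bar s_i=\mathbb E[s\mid E_i]$.

A new rollout starts with $\bar s_i=0$. Each evaluation changes exactly one $\bar s_i$, by a conditionally centered increment. It therefore increases $|\sum_i\bar s_i|^2$ and $\sum_i|\bar s_i|^2$ by the same amount in expectation. Thus
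$$\operatorname{tr}I(v)=\mathbb E\sum_i|\bar s_i|^2.$$

**Step 4: Combine.** The quantity $\mathbb E\sum_i\log(1/p_i)$ is the entropy of the transcript, so it is at most $nb\log2$. Write $\eta^{(i)}$ and $W_i$ for the values of $\eta$ and $W$ on rollout $i$. The tower property and (11) give
$$\mathbb E\sum_i|\eta^{(i)}|^2\Pr(W_i=1\mid E_i)=\mathbb E\sum_i|\eta^{(i)}|^2W_i\le n\min\{D,\sqrt d\}.$$
Summing (12) yields
$$\operatorname{tr}I(v)\le\frac{Cn\epsilon^2}r\big(b+\min\{D,\sqrt d\}\big).$$
Below the budget in the proposition, this is at most $d$, and (7) applies. ∎

### B.7 Proof of Theorem 2

**Step 1: Upper bound.** By (1), the map $\theta\mapsto\nabla J(\theta)/\lambda$ is a contraction with factor at most $1/2$. Let $\theta^*$ be its fixed point.

Start from $\theta_0=0$ and set $\theta_{i+1}=\hat g_i/\lambda$. Here $\hat g_i$ is the averaged estimator of Prop. 1 at $\theta_i$, with accuracy $\epsilon_i=\frac14(3/4)^i$. The errors $\delta_i=\lambda\||\theta_i-\theta^*|\|_2$ satisfy
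$$\delta_0\le1,\qquad\delta_{i+1}\le\delta_i/2+\epsilon_i.$$
Hence $\delta_i\le(3/4)^i$ and $\||\nabla F(\theta_i)|\|_2\le\frac32(3/4)^i$.

Stop when the last bound first becomes at most $\epsilon$. Every accuracy used exceeds $\epsilon/6$, and $\sum_i\epsilon_i^{-2}=O(\epsilon^{-2})$. In the range (3), the total cost is $O(d\sqrt r\,\epsilon^{-2}\log^2(1/\epsilon))$.

**Step 2: Lower bounds.** Consider either admissible family above. By (1) and (6), each $J_v$ is $\frac15$-smooth and $|\nabla J_v(0)|\le10\epsilon$.

Suppose a method returns $\hat\theta$ whose residual $\zeta=|\nabla F(\hat\theta)|$ satisfies $\|\zeta\|_2\le\epsilon$ for every $v$. Then
$$|\lambda\hat\theta-\nabla J_v(0)|\le\zeta+|\hat\theta|/5.$$
This implies $(\lambda-1/5)|\hat\theta|\le\zeta+10\epsilon$. Since $\lambda\ge4$,
$$|\lambda\hat\theta-\nabla J_v(0)|\le\zeta+\frac{\zeta+10\epsilon}{19}.$$
Thus $\lambda\hat\theta$ estimates $\nabla J_v(0)$ with mean squared error below $4\epsilon^2$ for every $v$. Below the budgets of Props. 2 and 3, this contradicts (7). ∎
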